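# Compact support and an integral identity for optimal recovery on multivariate Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal recovery problem that governs exact minimax constants for Hölder classes. We prove that its solution has compact support in every dimension and for every isotropic or anisotropic smoothness, which answers a question of Rohde (2011). Leonov's identity between the integral and the $L_2$-norm of the solution is extended to all these classes, to $L_p$-norms and to the recovery of derivatives. We also evaluate the two integrals separately as the smoothness tends to infinity.

## 1. Introduction

Suppose that a function $f$ is observed in white noise,

$$dY(t)=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW(t),\qquad t\in[0,1]^d, \tag{1}$$

and belongs to a class $\Sigma(\beta,L)=\{f:N(f)\le L\}$, where $N$ is a Hölder seminorm on $\mathbb R^d$. The smoothness is a vector $\beta=(\beta_1,\dots,\beta_d)$ with $\beta_j=m_j+\alpha_j$, where $m_j\ge0$ is an integer and $0<\alpha_j\le1$. We treat three customary choices of $N$.

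(A) *Anisotropic class.* Here $f$ is continuous, $N(f)=\max_j[f]_j$, and

$$[f]_j=\sup_{t\in\mathbb R^d,\ u>0}u^{-\alpha_j}\,|\partial_j^{m_j}f(t+ue_j)-\partial_j^{m_j}f(t)| .$$

(B) *Isotropic class.* All $\beta_j$ equal one number $\beta=m+\alpha$, $f\in C^m$, and
$$N(f)=\sup_{s\ne t}\|D^mf(s)-D^mf(t)\|/|s-t|^\alpha .$$

(C) *Isotropic class in Taylor form.* With $\beta$ and $f$ as in (B), and $P_tf$ the Taylor polynomial of degree $m$ at $t$,
$$N(f)=\sup_{s\ne t}|f(s)-P_tf(s)|/|s-t|^\beta .$$

The norms on $\mathbb R^d$ and on the array $D^mf$ of derivatives of order $m$ are arbitrary.

Since Korostelev (1993) and Donoho (1994), optimal kernels and exact constants for Hölder classes have been expressed through the solution $x$ of the problem

$$\|x\|_2\to\inf,\qquad x(0)=1,\qquad x\in\Sigma(\beta,1). \tag{2}$$

Further applications are given by Lepski and Tsybakov (2000), Gaïffas (2005) and Rohde (2011). Put $I_1=\int x$ and $I_2=\int x^2$. The following is known.

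(a) For smoothness at most 1 the solution is explicit (Korostelev (1993), Bertin (2004)). It is also explicit for $d=1$, $\beta=2$ (Fuller (1960), Zhao (1997)).

(b) For $d=1$, Leonov (1997) proved that $x$ has compact support. Using this and a minimax theorem of Korostelev (1996), Leonov (1999, Theorem 1) obtained the identity

$$I_2/I_1=2\beta/(2\beta+1). \tag{3}$$

(c) For $d>1$, Rohde (2011) pointed out that the isotropic problem does not reduce to the univariate one. She left open whether $x$ has compact support when $\beta>1$.

Our first goal is to settle this question and to extend (3). Theorem 1 shows that in each of the cases (A)–(C) the support of $x$ is compact and

$$\frac{I_2}{I_1}=\frac{2}{2+a},\qquad a=\sum_{j=1}^d\frac1{\beta_j}. \tag{4}$$

The theorem is proved for every $L_p$-norm, $1<p<\infty$, and for the recovery of derivatives. In case (A) it also gives the contribution of each coordinate to the bias of the optimal kernel.

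Identities (3) and (4) determine only a ratio, whereas the minimax constants depend on $I_2$ itself. Our second goal is to evaluate both integrals for high smoothness. Theorem 2 does this for class (A) in any dimension. For $d=1$ it says that, as $\beta\to\infty$,

$$\Big(\frac{\pi}{I_1}\Big)^{\beta}\sim\frac{e\,\lambda(\alpha)\,\beta}{\pi},\qquad \Big(\frac{\pi}{I_2}\Big)^{\beta}\sim\frac{e^{3/2}\lambda(\alpha)\,\beta}{\pi},\qquad \lambda(\alpha)=\frac2\pi\int_0^{\pi/2}(2y)^\alpha\sin y\,dy. \tag{5}$$

To our knowledge this is new even for integer $\beta$ on the line.

Section 2 sets up the general problem and the local estimates that we need. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

## 2. Preliminaries: renormalization and local estimates

For a multi-index $\gamma$ put $\langle\gamma\rangle=\sum_j\gamma_j/\beta_j$. Fix $1<p<\infty$ and a multi-index $\nu$ with $\langle\nu\rangle<1$. The general form of (2) is

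$$\|x\|_p\to\inf,\qquad D^\nu x(0)=1,\qquad N(x)\le1. \tag{6}$$

Its exponents are

$$\theta=\frac{p\,(1-\langle\nu\rangle)}{p+a},\qquad \theta_j=\frac{\nu_j+\theta/p}{\beta_j},\qquad\text{so that}\quad \theta+\sum_j\theta_j=1. \tag{7}$$

Let $\mathcal H=\{f:N(f)<\infty\}$ and $Q=[-1,1]^d$. As in Donoho and Low (1992), we use the renormalization

$$\delta_hu=(h^{1/\beta_1}u_1,\dots,h^{1/\beta_d}u_d),\qquad f_{t,h}(u)=h^{-1}f(t+\delta_hu),\qquad h>0,$$

which satisfies $N(f_{t,h})=N(f)$. Define a seminorm $q$ as follows:

- in case (A), $q=\max_jq_j$, where $q_j(f)=|\partial_j^{m_j}f(e_j)-\partial_j^{m_j}f(0)|$;
- in case (B), $q(f)=\max_{u\in\partial Q}\|D^mf(u)-D^mf(0)\|/|u|^\alpha$;
- in case (C), $q(f)=\max_{u\in\partial Q}|f(u)-P_0f(u)|/|u|^\beta$.

Then $q(f_{t,h})$ depends only on the restriction of $f$ to the box $t+\delta_hQ$, and

$$N(f)=\sup_{t,h}q(f_{t,h});\qquad\text{in case (A) also}\quad[f]_j=\sup_{t,h}q_j(f_{t,h}). \tag{8}$$

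In Sections 2 and 3, constants $C$ depend only on $N,p,\nu$. The first lemma is a classical embedding estimate (see Nikol'skii (1975)). We include a proof of the local form used below.

**Lemma 1.** *Let $f\in\mathcal H$ and $\langle\gamma\rangle<1$. Then $D^\gamma f$ exists and is continuous. There are kernels $\Omega_h\in C_c^\infty(\delta_hQ)$, independent of $f$, such that*

$$\|D^\gamma(f-f*\Omega_h)\|_\infty\le Ch^{1-\langle\gamma\rangle}N(f). \tag{9}$$

*Moreover, for $\bar p\in\{p,\infty\}$ and all $t,h$,*

$$|D^\gamma f(t)|\le Ch^{-\langle\gamma\rangle}\big(hN(f)+h^{-a/\bar p}\|f\|_{L_{\bar p}(t+\delta_hQ)}\big). \tag{10}$$

*Proof.* Choose $\omega\in C_c^\infty(-1/2,1/2)$ with integral 1 and with vanishing moments of orders $1,\dots,\max m_j$. Put $\omega_h(t)=h^{-a}\prod_j\omega(h^{-1/\beta_j}t_j)$ and $\Omega_h=\omega_h*\omega_h$.

In all three cases, $f(t+ue_j)$ differs from its Taylor polynomial of degree $m_j$ in $u$ by at most $CN(f)|u|^{\beta_j}$. Smoothing one variable at a time gives $\|f-f*\omega_h\|_\infty\le ChN(f)$. In the identity

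$$f*\Omega_h-f*\Omega_{h/2}=(\omega_h+\omega_{h/2})*(f*\omega_h-f*\omega_{h/2}),$$

let $D^\gamma$ act on the first factor on the right. The result is bounded by $Ch^{1-\langle\gamma\rangle}N(f)$. Summing over $h,h/2,h/4,\dots$ proves the first assertion and (9). Hölder's inequality for $f*D^\gamma\Omega_h$ then gives (10). □

**Lemma 2.** *Let $M=1+\max m_j$. There is a constant $C_0>0$ such that, for $f\in\mathcal H$,*

$$q(f)\le\tfrac12N(f)+C_0\sup_{2Q}|f| . \tag{11}$$

*For smooth $\phi$ and $0<h\le1$,*

$$q\big((\phi f)_{0,h}\big)\le C\|\phi\|_{C^M(Q)}\big(N(f)+\sup_{2Q}|f|\big). \tag{12}$$

*Finally, $\phi f\in\mathcal H$ if $\phi$ has compact support, or if $f$, $\phi$ and all derivatives of $\phi$ are bounded.*

*Proof.* We have $q(f)\le C\max_{\langle\gamma\rangle<1}\sup_Q|D^\gamma f|$. Hence (10), with $\bar p=\infty$ and a small fixed $h$, gives (11).

By (10) with $h=1$, these derivatives are bounded on $Q$ by $C(N(f)+\sup_{2Q}|f|)$. In cases (A) and (B), the Leibniz formula therefore bounds the Hölder constant on $Q$ of $\partial_j^{m_j}(\phi f)$ in $t_j$, respectively of $D^m(\phi f)$, by the right side of (12). This proves (12) in these cases.

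In case (C), $|P_sf-P_tf|\le CN(f)|s-t|^\beta$ on the ball of radius $|s-t|$ about $t$. Equivalence of norms on polynomials of degree at most $m$ gives $\|D^mf(s)-D^mf(t)\|\le CN(f)|s-t|^\alpha$. The estimate of case (B) thus applies, and Taylor's formula for $\phi f$ gives (12).

The last assertion follows from the same computation on a large cube, respectively on $\mathbb R^d$. □

**Lemma 3.** *Problem (6) has a unique solution $x$. It is bounded and tends to zero at infinity. If $f\in\mathcal H\cap L_p$ and $N(f)\le L$ with $L>0$, then*

$$|D^\nu f(0)|\le(\|f\|_p/\|x\|_p)^\theta L^{1-\theta}. \tag{13}$$

*In case (A), if $[f]_j\le L_j$ with $L_j>0$, then*

$$|D^\nu f(0)|\le(\|f\|_p/\|x\|_p)^\theta\prod_jL_j^{\theta_j}. \tag{14}$$

*Proof.* Suppose that $A=D^\nu f(0)>0$ and $N(f)\le L$, and define $h$ by $h^{1-\langle\nu\rangle}=A/L$. Then $L^{-1}f_{0,h}$ is admissible in (6) and has norm $L^{-1}h^{-1-a/p}\|f\|_p$. Taking $f\in C_c^\infty$ shows that the infimum in (6) is finite.

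Along a minimizing sequence, the derivatives with $\langle\gamma\rangle<1$ are uniformly bounded by (10) and equicontinuous by (9). The Arzelà–Ascoli theorem and Fatou's lemma give a solution, which is unique by strict convexity. Boundedness and decay at infinity follow from (10) with $\gamma=0$, $\bar p=p$.

Comparing $x$ with $L^{-1}f_{0,h}$ gives (13). For (14), apply (13) with $L=1$ to $f(L_1^{-1/\beta_1}t_1,\dots,L_d^{-1/\beta_d}t_d)$. □

## 3. Main results

The difficulty in proving compact support is that a cut-off increases the seminorm. We use a high power of a cut-off function, so that the reduction of the amplitude of $x$ absorbs the terms produced by differentiation. Weights of this kind were used by Bernis (1984) for higher-order elliptic problems, and the iteration in Lemma 5 is of De Giorgi–Stampacchia type.

Our constraint is a supremum that also couples distant points. To control it at all scales we use a bound on $x$ valid in the whole space. Put $b=\beta_1$ and $\kappa=3^{-b}/(2C_0)$. Call a pair $(r,\ell)$, with $r>0$ and $0<\ell\le1$, an *envelope* if

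$$|x(t)|\le\kappa\,\max(\ell,\ r-t_1)^b\qquad\text{for all }t\in\mathbb R^d. \tag{15}$$

**Lemma 4.** *For each integer $k\ge1$ there is a constant $C_k$ such that every envelope satisfies*

$$\int_{t_1\ge r+\sqrt\ell}|x(t)|^p\,dt\le C_k\,\ell^{k/2}. \tag{16}$$

*Proof.* Fix a smooth $S:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put

$$\eta=\sqrt\ell,\qquad H=\ell^b,\qquad \phi(t)=S\big((t_1-r)/\eta\big)^k,\qquad y=(1-\phi)x .$$

By Lemma 2, $N(y)<\infty$. We estimate $q(y_{t,h})$ for each $t,h$.

If $t_1+h^{1/b}\le r$, then $q(y_{t,h})=q(x_{t,h})\le1$. Otherwise put $h'=\max(h,H)$. Every $s\in t+2\delta_{h'}Q$ satisfies $\max(\ell,r-s_1)\le3(h')^{1/b}$, so (15) gives

$$\sup_{2Q}|x_{t,h'}|\le1/(2C_0). \tag{17}$$

If $h>H$, then (11), (17) and $|y|\le|x|$ yield $q(y_{t,h})\le(N(y)+1)/2$.

If $h\le H$, write

$$y_{t,h}=(1-\phi(t))\,x_{t,h}-(\tilde\phi\,x_{t,H})_{0,h/H},\qquad \tilde\phi(u)=\phi(t+\delta_Hu)-\phi(t).$$

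Since $H^{1/b}/\eta=\eta$, we have $\tilde\phi=(s_0+\rho)^k-s_0^k$, where

$$s_0=S\big((t_1-r)/\eta\big),\qquad \rho(u)=S\big((t_1-r)/\eta+\eta u_1\big)-s_0,\qquad\|\rho\|_{C^M(Q)}\le C\eta .$$

By (12) and (17),

$$q(y_{t,h})\le1-s_0^k+C_k'\sum_{i=1}^ks_0^{k-i}\eta^i\le1+C_k''\eta^k .$$

The last step is Young's inequality, which bounds each $C_k's_0^{k-i}\eta^i$ by $s_0^k/k$ plus a multiple of $\eta^k$.

By (8), $N(y)\le\max\{1+C_k''\eta^k,\ (N(y)+1)/2\}$. As $N(y)$ is finite, $N(y)\le1+C_k''\eta^k$. Also $D^\nu y(0)=1$, because $r>0$. Hence (13) gives

$$\|y\|_p^p\ge\|x\|_p^p\,(1+C_k''\eta^k)^{-p(1-\theta)/\theta}\ge\|x\|_p^p-C_k\eta^k .$$

Since $|y|\le|x|$ everywhere and $y=0$ for $t_1\ge r+\eta$, this proves (16). □

**Lemma 5.** *The solution of (6) has compact support.*

*Proof.* Fix $k\ge4b(p+a)$. Let $(r,\ell)$ be an envelope, let $t_1\ge r+2\sqrt\ell$, and put $h=\ell^{2b}$. The box $t+\delta_hQ$ lies in the domain of integration in (16). Thus (10) gives

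$$|x(t)|\le C\big(\ell^{2b}+\ell^{-2ab/p+k/(2p)}\big)\le C\ell^{2b}.$$

This is at most $\kappa(\ell/2)^b$ when $\ell\le\ell_0$, where $\ell_0\in(0,1]$ does not depend on $r$. At the remaining points, $t_1<r+2\sqrt\ell$, we have $r+3\sqrt\ell-t_1\ge\max(\ell,r-t_1)$. Consequently, if $(r,\ell)$ is an envelope with $\ell\le\ell_0$, then so is $(r+3\sqrt\ell,\ \ell/2)$.

By Lemma 3 we can choose $r_0>0$ such that $|x(t)|\le\kappa\ell_0^b$ for $t_1\ge r_0/2$, and $\kappa(r_0/2)^b\ge\|x\|_\infty$. Then $(r_0,\ell_0)$ is an envelope. Iteration produces envelopes $(r_i,2^{-i}\ell_0)$ with

$$r_i\le r_\infty=r_0+3\sqrt{\ell_0}\,\sum_{j\ge0}2^{-j/2}<\infty .$$

By (15), $x(t)=0$ for $t_1\ge r_\infty$. The same argument applies with any of $\pm t_j$ in place of $t_1$. □

**Theorem 1.** *Let $d\ge1$, let $N$ be any of the seminorms (A)–(C), and let $1<p<\infty$, $\langle\nu\rangle<1$. Then the solution $x$ of (6) has compact support, and*

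$$\int|x|^p\,dt=\frac{p\,(1-\langle\nu\rangle)}{p+a}\int\frac{t^\nu}{\nu!}\,|x|^{p-1}\operatorname{sgn}x\,dt . \tag{18}$$

*The kernel $K=\theta\,|x|^{p-1}\operatorname{sgn}x/\|x\|_p^p$ satisfies*

$$\Big|\int Kf-D^\nu f(0)\Big|\le(1-\theta)N(f) \tag{19}$$

*for every $f\in\mathcal H$, with no condition at infinity. In case (A),*

$$\Big|\int Kf-D^\nu f(0)\Big|\le\sum_j\theta_j[f]_j . \tag{20}$$

*Both bounds are attained at $f=x$. Moreover, $\int Kt^\gamma dt=0$ whenever $\gamma\ne\nu$ and $N(t^\gamma)=0$.*

*Proof.* Compactness of the support is Lemma 5.

By (11), $q(x_{t,h})\le3/4$ when $h\ge4C_0\|x\|_\infty$. Also $q(x_{t,h})=0$ when $t+\delta_hQ$ misses the support of $x$. Hence there is a compact set containing the support of $x$ and all boxes with $q(x_{t,h})>3/4$. Choose $\chi\in C_c^\infty$ equal to 1 near this set.

Given $f\in\mathcal H$, put $y=x+\varepsilon\chi f$ with $\varepsilon>0$. On the boxes just described, $q(y_{t,h})\le1+\varepsilon N(f)$. On all other boxes, $q(y_{t,h})\le3/4+\varepsilon N(\chi f)$, which is at most 1 for small $\varepsilon$. Thus $N(y)\le1+\varepsilon N(f)$, and (13) gives

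$$1+\varepsilon D^\nu f(0)\le\big(\|x+\varepsilon\chi f\|_p/\|x\|_p\big)^\theta\,(1+\varepsilon N(f))^{1-\theta}.$$

Both sides equal 1 at $\varepsilon=0$. Comparing right derivatives, we obtain

$$D^\nu f(0)\le\int Kf+(1-\theta)N(f).$$

Together with the same inequality for $-f$, this is (19). In case (A), the same argument with $q_j$ gives $[y]_j\le1+\varepsilon[f]_j$, and (14) then gives (20).

For $f=x$ the left sides of (19) and (20) equal $1-\theta$. The right sides do not exceed $1-\theta$, so equality holds.

Finally, (19) shows that $\int Kf=D^\nu f(0)$ whenever $N(f)=0$. This gives the vanishing moments. Since $\langle\nu\rangle<1$, we have $N(t^\nu)=0$. Therefore $\int Kt^\nu dt=\nu!$, which is (18). □

**Corollary 1.** *The solution of (2) satisfies (4). In particular, $I_2/I_1=2\beta/(2\beta+d)$ for isotropic classes. The kernel $K=x/I_1$ has maximal bias $a/(2+a)$ on $\Sigma(\beta,1)$, and in case (A)*

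$$\Big|\int Kf-f(0)\Big|\le\frac1{2+a}\sum_j\frac{[f]_j}{\beta_j}.$$

*Proof.* Take $p=2$ and $\nu=0$ in Theorem 1. □

Compact support allows the kernel to be used on a bounded domain without truncation, and so yields a non-asymptotic statement.

**Corollary 2.** *Let $p=2$, and define $h$ by $L^2h^{2+a}\|x\|_2^2=\sigma^2\theta/(n(1-\theta))$. Let $t_0\in(0,1)^d$, and let $n$ be so large that $t_0+\delta_h(\operatorname{supp}x)\subset[0,1]^d$. Then in model (1) the estimator*

$$h^{-a-\langle\nu\rangle}\int K\big(\delta_h^{-1}(t-t_0)\big)\,dY(t)$$

*is exactly minimax over $\Sigma(\beta,L)$ among linear estimators of $D^\nu f(t_0)$ under quadratic loss. Its maximal risk is $(1-\theta)A^2$, where $A=Lh^{1-\langle\nu\rangle}$.*

*Proof.* By (19) applied to $f_{t_0,h}$, the bias is at most $(1-\theta)A$ in absolute value. The variance equals $\theta(1-\theta)A^2$. This gives the upper bound.

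For the lower bound we follow Donoho and Liu (1991) and take $f_*(t)=Lh\,x(\delta_h^{-1}(t-t_0))$. The risk of $\int w\,dY$ at $f_*$ is

$$\Big(\int wf_*-A\Big)^2+\frac{\sigma^2}{n}\|w\|_2^2\ \ge\ \frac{A^2}{1+n\|f_*\|_2^2/\sigma^2}=(1-\theta)A^2 .\qquad\square$$

**Remark 1.** For $d=1$, Corollary 1 is identity (3). The present proof uses no statistical lower bound. In case (A) with all $\beta_j\le1$, identity (4) can be checked on the explicit solution $x=(1-\sum_j|t_j|^{\beta_j})_+$.

**Remark 2.** For $p=2$ and square integrable $f$, inequality (19) belongs to the general theory of optimal recovery; see Donoho and Liu (1991), Donoho and Low (1992), and Klemelä and Tsybakov (2001). To obtain (18) one must substitute a polynomial for $f$, and even the convergence of the resulting integral needs proof. This is what Lemmas 4 and 5 make possible.

## 4. The two integrals for classes of high smoothness

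From now on $N$ is of type (A), $p=2$ and $\nu=0$. We write $\hat v(\tau)=\int v(s)e^{is\tau}ds$ and use the elementary bound

$$\|\hat v\|_1\le C\|v\|_{W_2^1},\qquad\|v\|_{W_2^1}=\|v\|_2+\|v'\|_2 . \tag{21}$$

In this section $C$ denotes absolute constants. Terms $o(\cdot)$ and $O(\cdot)$ may depend on $d$ and on the parameter $\varepsilon$ below, but are uniform in the exponents $\alpha_j\in(0,1]$.

The number $\lambda(\alpha)$ in (5) lies in $[1/2,2]$. It is the sharp bound of Lebesgue (1910) for the first Fourier coefficient of a periodic function with $\alpha$-Hölder constant 1. Lemmas 7 and 8 use the classical reflection argument and extremal function for this bound.

We shall construct kernels whose Fourier transforms fall from 1 to 0 in a layer of width of order $1/\beta$. The first lemma supplies the profile of this layer.

**Lemma 6.** *For every $\varepsilon>0$ there are $R>1$ and a smooth real function $F$, equal to 1 on $(-\infty,-R]$ and to 0 on $[R,\infty)$, with the following property. If*

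$$u(s)=e^sF(s),\qquad v(s)=e^{-s}(1-F(s)),\qquad\mu_i=\int\big(F(s)^i-\mathbf 1_{\{s<0\}}\big)\,ds,$$

*then*

$$\|\hat u\|_\infty\le1+\varepsilon,\quad\|\hat v\|_1\le\pi(1+\varepsilon),\quad|\mu_1-1+\log\pi|\le\varepsilon,\quad|\mu_2-\tfrac12+\log\pi|\le\varepsilon. \tag{22}$$

*Proof.* In the strip $|\operatorname{Re}w|<2$ define

$$\varphi(w)=\frac\pi2(w-1)\cot\frac{\pi w}2-\log\pi,\qquad\Phi(w)=\exp\int_1^w\varphi(z)\,dz .$$

Up to elementary factors and a change of variable, $\Phi$ is the classical double sine function. We derive the properties that we need.

The only pole of $\varphi$ in the strip is at 0, where $\varphi(w)=-1/w+1-\log\pi+O(w)$. Hence $\Phi$ is single-valued and real on the real axis, and its only singularity is a simple pole at 0. For $0<w<1$, integration by parts gives

$$\log\Phi(w)=(1-w)\log\frac{\pi}{\sin(\pi w/2)}+\int_w^1\log\sin\frac{\pi y}2\,dy .$$

The last integral tends to $-\log2$ as $w\to0$. So the residue is 1, and

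$$\Phi(w)=1/w+1-\log\pi+O(w). \tag{23}$$

Next, $\varphi(2-w)=\varphi(w)$ and $\varphi(w)-\varphi(-w)=-\pi\cot(\pi w/2)$. With $\Phi(1)=1$ and (23), these relations give

$$\Phi(w)\Phi(2-w)=1,\qquad-\Phi(w)\Phi(-w)=\frac{(\pi/2)^2}{\sin^2(\pi w/2)}\qquad(0<\operatorname{Re}w<2). \tag{24}$$

Taking $w=1+i\tau$, we find

$$|\Phi(1+i\tau)|=1,\qquad|\Phi(-1+i\tau)|=\frac{(\pi/2)^2}{\cosh^2(\pi\tau/2)} . \tag{25}$$

The last function has integral $\pi$.

In the strip, $\operatorname{Re}\varphi(c+i\tau)=\pi|\tau|/2+O(1)$ for $|\tau|\ge1$. Integrating from the line $\operatorname{Re}w=1$, we obtain

$$|\Phi(c+i\tau)|\le Ce^{-\pi(1-c)|\tau|/2}\qquad(-2<c\le1,\ |\tau|\ge1).$$

Since $\operatorname{Re}\varphi$ is bounded below for $1/2\le c\le1$, we also have

$$|\Phi(c+i\tau)|\le e^{C(1-c)}\qquad(1/2\le c\le1,\ \tau\in\mathbb R). \tag{26}$$

For $0<c<1$ put

$$F_0(s)=\frac1{2\pi}\int\Phi(c+i\tau)\,e^{-(c+i\tau)s}\,d\tau .$$

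This is a smooth real function that does not depend on $c$. For $-2<c<0$ the same integral equals $F_0-1$, by the residue theorem. Thus $F_0$ and $F_0'$ are $O(e^{-cs})$ for each $c\in(0,1)$, while $1-F_0$ and $F_0'$ are $O(e^{3s/2})$. By Fourier inversion,

$$\int F_0e^{ws}ds=\Phi(w)\quad(0<\operatorname{Re}w<1),\qquad\int(1-F_0)e^{ws}ds=-\Phi(w)\quad(-2<\operatorname{Re}w<0).$$

Consider $F=F_0$. The first formula and (23) give $\mu_1=1-\log\pi$. The second formula and (25) give $\|\hat v\|_1=\pi$. Parseval's identity gives

$$\mu_1-\mu_2=\int F_0(1-F_0)=-\frac1{2\pi}\int\Phi(c+i\tau)\Phi(-c-i\tau)\,d\tau=\frac12 ,$$

where we used (24) and moved the line of integration to $c=1$.

Now take $F(s)=F_0(s/c)$ with $c<1$ close to 1. Then $u\in L_1$ and $\hat u(\tau)=c\,\Phi(c+ic\tau)$, so $\|\hat u\|_\infty\le e^{C(1-c)}$ by (26). As $c\to1$, the numbers $\mu_i$, and the function $v$ in $W_2^1$, converge to those of $F_0$ by dominated convergence. By (21), we can fix $c$ so that (22) holds with $\varepsilon/2$.

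Finally, replace $F$ by $\chi(s/R)F(s)+(1-\chi(s/R))\mathbf 1_{\{s<0\}}$, where $\chi\in C_c^\infty(-1,1)$ equals 1 near 0. As $R\to\infty$, the resulting changes of $u$ in $L_1$, of $v$ in $W_2^1$ and of $\mu_1,\mu_2$ tend to zero. □

Fix $\varepsilon\in(0,1)$ and such a function $F$. For $m>2R$, let $K_m$ be the even Schwartz function on $\mathbb R$ with $\hat K_m(\xi)=F(m(|\xi|-1))$. Then

$$\pi K_m(0)=1+\mu_1/m,\qquad\pi\|K_m\|_2^2=1+\mu_2/m,\qquad\|K_m\|_1=O(\sqrt m), \tag{27}$$

where the last relation follows from (21).

**Lemma 7.** *Let $d=1$ and $\beta=m+\alpha$. For all large $m$, all $\alpha\in(0,1]$ and all compactly supported $f\in\mathcal H$,*

$$\|f-K_m*f\|_\infty\le\tfrac12(1+2\varepsilon)\,\lambda(\alpha)\,N(f).$$

*Proof.* Put $v_m(s)=(1-F(s))(1+s/m)^{-m}$ for $s>-R$ and $v_m(s)=0$ otherwise. Define

$$\psi(t)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{1-\hat K_m(\xi)}{(i\xi)^m}\,e^{it\xi}d\xi=\frac1{\pi m}\operatorname{Re}\big[i^{-m}e^{it}\,\hat v_m(t/m)\big].$$

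Then $f-K_m*f=\psi*f^{(m)}$. It therefore suffices to estimate $\int\psi g$ for bounded $g$ with $\alpha$-Hölder constant at most 1. By dominated convergence $v_m\to v$ in $W_2^1$, so $\hat v_m\to\hat v$ in $L_1$.

Write $g=g_++g_-$ with $g_\pm(t)=(g(t)\pm g(t+\pi))/2$. We have $\int\psi g_+=\int\tilde\psi g$, where $\tilde\psi(t)=(\psi(t)+\psi(t-\pi))/2$, and

$$\|\tilde\psi\|_1\le\frac1{2\pi}\|\hat v_m-\hat v_m(\cdot-\pi/m)\|_1\to0 .$$

The Fourier transform of $\tilde\psi$ vanishes on $[-1/2,1/2]$. Fix an even Schwartz function $\omega$ with integral 1 and spectrum in this interval. Then $\int\tilde\psi g=\int\tilde\psi\,(g-g*\omega)$, and $\|g-g*\omega\|_\infty\le\int(1+|t|)|\omega(t)|\,dt$. Hence $\int\psi g_+=o(1)$ uniformly in $g$ and $\alpha$.

The function $g_-$ has $\alpha$-Hölder constant at most 1, and $|g_-|\le\pi/2$. Let $c$ be real. On an interval of length $\pi$ centred at a zero $z$ of $\cos(t+c)$, the integral of $g_-(t)\cos(t+c)$ has modulus

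$$\Big|\int_0^{\pi/2}\big(g_-(z+y)-g_-(z-y)\big)\sin y\,dy\Big|\le\frac\pi2\lambda(\alpha).$$

Consequently, for every bounded interval $J$,

$$\Big|\int_Jg_-(t)\cos(t+c)\,dt\Big|\le\tfrac12\lambda(\alpha)|J|+\pi^2 .$$

Let $G$ be a compactly supported complex step function with finitely many steps. Applying the last bound on each step of $G(t/m)$, we get

$$\Big|\int\psi g_-\Big|\le\frac{\lambda(\alpha)}{2\pi}\|G\|_1+\frac{C_G}m+\frac12\|\hat v_m-G\|_1 ,$$

with $C_G$ depending only on $G$. Such functions are dense in $L_1$. Hence $|\int\psi g|\le\lambda(\alpha)\|\hat v\|_1/(2\pi)+o(1)$, and (22) completes the proof. □

**Lemma 8.** *Let $d=1$ and $\beta=m+\alpha$. For all large $m$ and all $\alpha\in(0,1]$,*

$$\beta\log\frac{I_2}\pi\le-\log\frac{e^{3/2}\lambda(\alpha)\beta}{\pi}+C\varepsilon .$$

*Proof.* We add higher harmonics to $K_m$. They reduce its seminorm and have an exponentially small effect on its values.

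Put $g(t)=2^{\alpha-1}|y|^\alpha\operatorname{sgn}y$, where $y=\arcsin(\cos t)$. This function is even and $2\pi$-periodic, with mean zero and $|g|\le\pi^\alpha/2$. Its $\alpha$-Hölder constant is at most 1, by concavity of $y^\alpha$. Its first cosine coefficient is $\lambda(\alpha)$.

Let $\sum_{j=1}^lc_j\cos jt$ be the Fejér mean of $g$ of a fixed order $l\ge1/\varepsilon$, and put $\Pi(z)=\sum_{j=1}^lc_jz^j$. Then $|c_j|\le\pi$ and $c_1\ge\lambda(\alpha)/(1+\varepsilon)$. The Fejér and Poisson kernels are nonnegative. So for each $|z|\le1$, the function $t\mapsto\operatorname{Re}\Pi(ze^{it})$ is an average of translates of $g$. It is therefore bounded by $\pi^\alpha/2$ and has $\alpha$-Hölder constant at most 1.

Choose $u_*\in C_c^\infty$ with $\|u-u_*\|_1\le\varepsilon$, and put

$$\zeta(t)=\frac{i^me^{it}\,\hat u_*(t/m)}{1+2\varepsilon},\qquad Z(t)=\operatorname{Re}\Pi(\zeta(t)).$$

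By (22), $|\zeta|\le1$. If $|s-t|\ge\pi$, then $|Z(s)-Z(t)|\le\pi^\alpha$. If $|s-t|<\pi$, freezing the factor $\hat u_*(t/m)$ gives $|Z(s)-Z(t)|\le|s-t|^\alpha+O(|s-t|/m)$. Thus the $\alpha$-Hölder constant of $Z$ is at most $1+O(1/m)$.

For $2\le j\le l$, the Schwartz function $\zeta^j$ has frequencies within $O(1/m)$ of $j$, hence in $[3/2,2l]$ for large $m$. Its $L_2$-norm is $O(\sqrt m)$. Dividing its Fourier density by $(i\xi)^m$ and summing over $j$, we obtain a real Schwartz function $f_1$ with

$$f_1^{(m)}=Z-c_1\operatorname{Re}\zeta,\qquad\|f_1\|_2+\|f_1\|_\infty=O\big(\sqrt m\,(2/3)^m\big).$$

Define $f=K_m+(1+2\varepsilon)f_1/(\pi mc_1)$. With $u_m(s)=F(s)(1+s/m)_+^m$ we have $\pi mK_m^{(m)}(t)=\operatorname{Re}[i^me^{it}\hat u_m(t/m)]$. Therefore

$$\pi mf^{(m)}(t)=\frac{1+2\varepsilon}{c_1}\,Z(t)+\operatorname{Re}\big[i^me^{it}(\hat u_m-\hat u_*)(t/m)\big].$$

Here $|u_m|\le|u|$, $u_m\to u$ in $L_1$, and $\int|s\,u(s)|\,ds<\infty$. So the last term and its derivative are bounded by $\varepsilon+o(1)$, and its $\alpha$-Hölder constant is at most $2\varepsilon+o(1)$. Together with (27), this gives, for large $m$,

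$$N(f)\le\frac{1+C\varepsilon}{\pi m\lambda(\alpha)},\qquad\pi f(0)=1+\frac{\mu_1+o(1)}m,\qquad\pi\|f\|_2^2=1+\frac{\mu_2+o(1)}m .$$

By (13), $I_2\le\|f\|_2^2\,f(0)^{-2-1/\beta}N(f)^{1/\beta}$. Hence

$$\beta\log(I_2/\pi)\le\mu_2-2\mu_1-\log(m\lambda(\alpha))+C\varepsilon+o(1).$$

By (22), $\mu_2-2\mu_1\le\log\pi-3/2+3\varepsilon$, and the lemma follows. □

**Theorem 2.** *Consider problem (2) for class (A) in a fixed dimension $d\ge1$. Let $\min_j\beta_j\to\infty$ with $\max_j\beta_j/\min_j\beta_j$ bounded. Then*

$$\log\frac{I_1}{\pi^d}=-\sum_{j=1}^d\frac1{\beta_j}\log\frac{e\,\lambda(\alpha_j)\beta_j}{\pi}+o(a),\qquad \log\frac{I_2}{\pi^d}=-\sum_{j=1}^d\frac1{\beta_j}\log\frac{e^{3/2}\lambda(\alpha_j)\beta_j}{\pi}+o(a).$$

*Proof.* By (4), $\log I_1=\log I_2+a/2+o(a)$. It is therefore enough to treat $I_2$.

*Upper bound.* Let $x_j$ be the univariate solution for smoothness $\beta_j$. Applying (13) to its translates shows that $\|x_j\|_\infty=1$. Hence $\prod_jx_j(t_j)$ is admissible in (2), and Lemma 8 gives the upper bound up to $C\varepsilon a$.

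*Lower bound.* Put $m=\min m_j$ and $c=1+m^{-2/3}$. Let $T_j$ and $\tilde T_j$ be the convolutions in the variable $t_j$ with $K_{m_j}$ and with $cK_{m_j}(c\,\cdot)$, respectively. Put

$$U=1-\sum_j(1-T_j),\qquad\tilde T=\tilde T_1\cdots\tilde T_d .$$

The operator $U\tilde T$ is convolution with a kernel $\mathcal K$, where

$$\hat{\mathcal K}(\xi)=\Big(1-\sum_j\big(1-\hat K_{m_j}(\xi_j)\big)\Big)\prod_j\hat K_{m_j}(\xi_j/c).$$

For large $m$, the functions $\hat{\mathcal K}(\xi)$ and $\prod_j\hat K_{m_j}(\xi_j)$ are uniformly bounded and vanish outside the cube $\max_j|\xi_j|\le1+2m^{-2/3}$. They coincide when at most one of the $|\xi_j|$ exceeds $1-R/m$, because $\hat K_{m_j}(\cdot/c)=1$ on the support of $\hat K_{m_j}$. So they differ on a set of measure $O(m^{-4/3})$, and (27) gives

$$\pi^d\|\mathcal K\|_2^2=1+a\mu_2+o(a). \tag{28}$$

Let $f\in\mathcal H$ have compact support. We have

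$$1-U\tilde T=\sum_j(1-T_j)+U\sum_j\tilde T_1\cdots\tilde T_{j-1}(1-\tilde T_j).$$

Lemma 7, applied on lines parallel to the axes, bounds the terms $(1-T_j)f$. After rescaling it also gives

$$\|(1-\tilde T_j)f\|_\infty\le Cc^{-\beta_j}[f]_j\le Ce^{-m^{1/3}/2}[f]_j .$$

By (27), the norms of $U$ and $\tilde T_j$ on $L_\infty$ are $O(\sqrt m)$. Hence, for large $m$,

$$|f(0)|\le\|\mathcal K\|_2\|f\|_2+\sum_jB_j[f]_j,\qquad B_j=\tfrac12(1+3\varepsilon)\lambda(\alpha_j). \tag{29}$$

By Theorem 1 we may take $f(t)=x(b_1t_1,\dots,b_dt_d)$ in (29). Choose $b_j^{\beta_j}=\theta_j/B_j$. The sum in (29) is then at most $\sum_j\theta_j=1-\theta$, and therefore

$$I_2\ge\theta^2\,\|\mathcal K\|_2^{-2}\prod_j(\theta_j/B_j)^{1/\beta_j}.$$

Here $\theta=2/(2+a)$ and $\theta_j=\theta/(2\beta_j)$. Using (28), we obtain

$$\log\frac{I_2}{\pi^d}\ge-\sum_j\frac1{\beta_j}\Big(1+\mu_2+\log\big(\lambda(\alpha_j)\beta_j\big)+3\varepsilon\Big)+o(a).$$

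By (22), $1+\mu_2\le3/2-\log\pi+\varepsilon$. Since $\varepsilon$ is arbitrary, the two bounds prove the theorem. □

**Corollary 3.** *Under the conditions of Theorem 2,*

$$\Big\|x-\prod_j\frac{\sin t_j}{t_j}\Big\|_2^2=O\big(a\log(1/a)\big).$$

*Proof.* The derivative of order $k$ of $\sin t/t=\int_0^1\cos(t\xi)\,d\xi$ is bounded by $1/(k+1)$. So the product $f$ in the statement is admissible in (2) when all $m_j\ge1$. Since $x$ is the element of least norm in a convex set containing $f$, we have $\|f-x\|_2^2\le\|f\|_2^2-\|x\|_2^2=\pi^d-I_2$. It remains to apply Theorem 2. □

**Remark 3.** For $d=1$, Leonov (1999) compares kernels by the functional $D_\beta(K)=B_\beta(K)\|K\|_2^{2\beta}$, where $B_\beta(K)$ is the maximal bias on $\Sigma(\beta,1)$. Its minimum is attained at $K=x/I_1$. By Corollary 1 and (5),

$$\min_KD_\beta(K)=\frac1{2\beta+1}\Big(\frac{2\beta}{2\beta+1}\Big)^{2\beta}I_2^{-\beta}\ \sim\ \frac{\sqrt e\,\lambda(\alpha)}{2\,\pi^{\beta+1}},\qquad\beta\to\infty .$$

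For integer $\beta$ we have $\lambda(1)=4/\pi$, so the minimum is asymptotic to $2\sqrt e\,\pi^{-\beta-2}$.
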